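\documentclass[11pt]{article}
\usepackage[margin=1.1in,a4paper]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\abs}[1]{\left\lvert #1\right\rvert}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\DeclareMathOperator{\sgn}{sgn}

\title{Sums and differences under quadratic-form positivity:\\ the optimal order in the dimension for arbitrary norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
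Let \((X,Y)\) be an exchangeable pair of random vectors in \(\R^d\), with finite \(r\)-th moment, whose joint distribution has a non-negative quadratic form. For \(d=1\) and \(0<r\le2\), Pang proved that \(\E\abs{X-Y}^r\le\E\abs{X+Y}^r\). We treat every exponent, dimension and norm. For fixed \(r>0\), the least \(K\) such that \(\E\norm{X-Y}^r\le K\,\E\norm{X+Y}^r\) for all such pairs and all norms on \(\R^d\) is of order \((1+\log d)^r\). For the \(\ell_q\) norm, \(1\le q\le\infty\), it is of order \((Q/\log(1+Q))^r\), where \(Q=\min\{q,1+\log d\}\).
\end{abstract}

\section{Introduction}

Consider two random vectors \(X,Y\) in a normed space and the inequality
\begin{equation}\label{eq:K}
   \E\norm{X-Y}^r\le K\,\E\norm{X+Y}^r.
\end{equation}
For independent and identically distributed (i.i.d.) vectors, \citet{Buja1994} proved it with \(K=1\) for the \(\ell_q\) norm when \(1\le q\le2\) and \(0<r\le q\). \citet{LST2013} extended this to negative definite functions and gave real counterexamples for \(r>2\). Other norms are studied by \citet{LiMadiman2019} and \citet{NaorOleszkiewicz2020}. For i.i.d.\ vectors, the triangle inequality gives \(K=\max\{2,2^r\}\) in every normed space.

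\citet{Pang2026}, answering a question of Zhuang and Hu, replaced independence by the assumption that the joint distribution is symmetric and has a non-negative quadratic form. The main theorem of that paper states that, for real variables in this class, \eqref{eq:K} holds with \(K=1\) exactly when \(0<r\le2\).

We keep Pang's assumption and allow any \(r>0\) and any norm on \(\R^d\). We determine the best constant up to factors depending only on \(r\). Over all norms it is of order \((1+\log d)^r\), and the upper bound holds already for tail probabilities (Theorem \ref{thm:main}). So the constant is finite in every dimension but, unlike the i.i.d.\ constant, is unbounded. We also find the order for each \(\ell_q^d\) (Theorem \ref{thm:lq}). For \(\ell_\infty^d\) it is \((\log d/\log\log d)^r\) as \(d\to\infty\).

The closest earlier work on dependent vectors concerns nonlinear spectral gaps. \citet{Naor2018,Naor2021} proved that a Poincar\'e inequality for a reversible Markov chain passes to any \(d\)-dimensional normed space with a loss of order \(\log d\). Our general upper bound adapts his combination of John's theorem with powers of a lazy chain. We add a removal of long steps, which gives the tail bound and the right order for \(r<1\). The upper bound for \(\ell_q^d\) uses the Mazur map, as in \citet{Matousek1997}.

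Most of the work goes into the general lower bound. Naor's logarithm is attained in \(\ell_\infty^d\), but Theorem \ref{thm:lq} shows that no \(\ell_q^d\) attains ours. We construct a suitable norm from a function on a random Cayley graph. Three known devices enter: the choice of random generators \citep{AlonRoichman1994}, the square-root saving in degree given by Chebyshev polynomials \citep{NisanSzegedy1994}, and the sampling of Fourier characters \citep{BruckSmolensky1992,Grolmusz1997}.

\section{Model}

Let \(E=(\R^d,\norm{\cdot})\) be a normed space. A pair \((X,Y)\) of random vectors in \(E\) \emph{satisfies the model} if \((X,Y)\) and \((Y,X)\) have the same distribution and
\begin{equation}\label{eq:positive}
   \E[\delta(X)\delta(Y)]\ge0
   \qquad\text{for every bounded Borel function }\delta:E\to\R.
\end{equation}
By truncation and dominated convergence, \eqref{eq:positive} extends to every Borel \(\delta\) with \(\E\abs{\delta(X)\delta(Y)}<\infty\). The model is preserved when one Borel map is applied to both vectors. It is also preserved by conditioning on an event \(\{X\in B,\,Y\in B\}\) of positive probability, as one sees by replacing \(\delta\) with \(\delta\one_B\).

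For \(r>0\), let \(K_r(E)\) be the least \(K\) for which \eqref{eq:K} holds whenever \((X,Y)\) satisfies the model and \(\E\norm{X}^r<\infty\). Put
\[
   K_r(d)=\sup\{K_r(E):\dim E=d\}.
\]
Two independent random signs, multiplied by a fixed non-zero vector, show that \(K_r(E)\ge1\).

\begin{remark}\label{rem:models}
The value of \(K_r(E)\) is the same if only discrete distributions, or only joint densities, are admitted. In the first case, round both vectors to the grid \(\varepsilon\mathbb Z^d\). In the second, pass to \((X+\varepsilon\xi_1,Y+\varepsilon\xi_2)\), where \(\xi_1,\xi_2\) are uniform on the unit ball and independent of each other and of \((X,Y)\). This pair satisfies the model, by \eqref{eq:positive} for the function \(x\mapsto\E\delta(x+\varepsilon\xi_1)\). In both cases the moments in \eqref{eq:K} converge as \(\varepsilon\downarrow0\). Thus the theorem of \citet{Pang2026}, which is stated for these two classes, says that \(K_r(1)=1\) if and only if \(0<r\le2\).
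\end{remark}

\section{Lemmas}

We write \(c_r,C_r\) for positive constants that depend only on \(r\) and may change from line to line. Constants in \(O(\cdot)\) are absolute. We use three classical facts.
\begin{itemize}
\item John's theorem: in suitable linear coordinates on \(E\), the Euclidean norm satisfies \(\norm{x}\le\abs{x}_2\le\sqrt d\norm{x}\).
\item Hoeffding's inequality: for an average of \(n\) independent variables with values in an interval of length \(l\), a deviation of at least \(u\) from the mean, in a given direction, has probability at most \(\exp(-2nu^2/l^2)\).
\item Markov's polynomial inequality: if a polynomial of degree at most \(n\) is bounded in absolute value by \(1\) on an interval of length \(l\), then its derivative is bounded there by \(2n^2/l\).
\end{itemize}

The first lemma gives the upper bound for general norms.

\begin{lemma}\label{lem:sphere}
Let \((U,V)\) satisfy the model in a \(d\)-dimensional normed space, with \(\norm U=\norm V=1\). Then
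\[
   \PP\left(\norm{U+V}>\frac1{8(1+\log d)}\right)\ge\frac1{18}.
\]
\end{lemma}

\begin{proof}
Let \(k=\lceil3+2\log d\rceil\) and \(\eta=1/(2k)\). Then \((3/4)^k\sqrt d<1/2\) and \(\eta\ge1/(8(1+\log d))\). It suffices to derive a contradiction from
\[
   \alpha:=\PP(\norm{U+V}>\eta)<1/18.
\]
Let \(\mu\) be the distribution of \(U\), and write \(b(U)=\PP(\norm{U+V}>\eta\mid U)\). The set \(B=\{b\le1/4\}\) has \(\mu(B)\ge1-4\alpha\). Hence the event
\[
   \mathcal G=\{U\in B,\ V\in B,\ \norm{U+V}\le\eta\}
\]
has probability at least \(1-9\alpha>1/2\). Define an operator on \(L^2(\mu)\) by
\[
   (Wf)(U)=\E[f(V)\one_{\mathcal G}\mid U].
\]
It is self-adjoint and maps non-negative functions to non-negative functions. Its norm \(\lambda\) is at least \(\int W1\dd\mu=\PP(\mathcal G)>1/2\). For \(f\in L^2(\mu)\) and \(f_B=f\one_B\), \eqref{eq:positive} and exchangeability give
\[
   \int f\,Wf\dd\mu
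   \ge-\E\bigl[f_B(U)f_B(V)\one_{\{\norm{U+V}>\eta\}}\bigr]
   \ge-\int f_B^2\,b\dd\mu\ge-\frac14\int f^2\dd\mu.
\]
So the spectrum of \(W/\lambda\) lies in \([-1/2,1]\) and contains \(1\). The operators \(T_\pm=(I\pm W/\lambda)/2\) therefore satisfy \(\norm{T_-}\le3/4\) and \(\norm{T_+^k}=1\).

Let these operators act coordinatewise on vector-valued functions. For a non-negative \(\omega\in L^2(\mu)\), put \(\omega_j=T_+^j\omega\) and \(f_j(x)=\omega_j(x)x\). Then
\[
   (T_-f_j-f_{j+1})(U)=-\frac1{2\lambda}\E[\omega_j(V)(U+V)\one_{\mathcal G}\mid U],
\]
and the norm of this vector is at most \(\eta\,\omega_{j+1}(U)\). Also \(\norm{(T_-f)(x)}\le(T_+\norm{f(\cdot)})(x)\) for vector-valued \(f\). By induction on \(j\),
\[
   \norm{(T_-^jf_0)(x)-f_j(x)}\le j\eta\,\omega_j(x)
   \qquad\text{for }\mu\text{-almost every }x.
\]
In particular \(\norm{(T_-^kf_0)(x)}\ge\omega_k(x)/2\). John's theorem now gives
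\[
   \frac12\norm{T_+^k\omega}_{L^2(\mu)}
   \le\left(\int\abs{T_-^kf_0}_2^2\dd\mu\right)^{1/2}
   \le(3/4)^k\sqrt d\,\norm{\omega}_{L^2(\mu)}.
\]
Since \(T_+^k\) preserves non-negativity, its norm can be computed on non-negative functions. Thus \(1/2\le(3/4)^k\sqrt d\), contrary to the choice of \(k\).
\end{proof}

The remaining lemmas serve the lower bounds. Let \(G=\F_2^N\). We identify elements of \(G\) with subsets of \(\{1,\ldots,N\}\), so that addition is symmetric difference and \(\abs x\) is cardinality. Every \(f:G\to\R\) has an expansion \(f=\sum_\chi\widehat f(\chi)\chi\) in the \(2^N\) characters \(\chi:G\to\{-1,1\}\). The norm \(\norm f_A=\sum_\chi\lvert\widehat f(\chi)\rvert\) satisfies
\[
   \norm f_\infty\le\norm f_A,
   \qquad
   \norm{f_1f_2}_A\le\norm{f_1}_A\norm{f_2}_A.
\]

\begin{lemma}\label{lem:transfer}
Let \(r>0\), \(0<\eta\le1\) and \(s_1,\ldots,s_m\in G\). Suppose that \(m^{-1}\sum_i\chi(s_i)\ge-\eta^r\) for every character \(\chi\), and that a non-zero function \(h:G\to\R\) satisfies
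\[
   \abs{h(x)+h(x+s_i)}\le\eta\norm h_\infty,
   \qquad x\in G,\ 1\le i\le m.
\]
If a subspace \(E\) of \(\ell_\infty(G)\) contains all translates of \(h\), then \(K_r(E)\ge\eta^{-r}/(1+2^r)\).
\end{lemma}

\begin{proof}
Normalize \(\norm h_\infty=1\) and put \(\varepsilon=\eta^r\). Let \(S\) be \(0\) with probability \(\varepsilon/(1+\varepsilon)\), and otherwise let \(S=s_i\) for a uniformly chosen \(i\). Then \(\E\chi(S)\ge0\) for every \(\chi\). Let \(Z\) be uniform on \(G\) and independent of \(S\), and set
\[
   X=h(\cdot+Z),\qquad Y=h(\cdot+Z+S).
\]
The pair \((Z,Z+S)\) is exchangeable, and
\[
   \E[f(Z)f(Z+S)]=\sum_\chi\widehat f(\chi)^2\,\E\chi(S)\ge0
\]
for every \(f:G\to\R\). Hence \((X,Y)\) satisfies the model. When \(S=s_i\), we have \(\norm{X+Y}\le\eta\) and \(\norm{X-Y}\ge2-\eta\ge1\). Consequently,
\[
   \E\norm{X-Y}^r\ge\frac1{1+\varepsilon},
   \qquad
   \E\norm{X+Y}^r\le\frac{\eta^r+2^r\varepsilon}{1+\varepsilon}.\qedhere
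\]
\end{proof}

For the rest of this section, fix an integer \(a\ge15\). Let \(g\) be an integer, sufficiently large in terms of \(a\), and put
\[
   w=2g^a,\qquad N=w^3,\qquad m=w^6.
\]
We shall apply Lemma \ref{lem:transfer} with \(\eta=O(1/g)\) in a space of dimension \(e^{O(g)}\).

\begin{lemma}\label{lem:design}
There are \(s_1,\ldots,s_m\in G\) such that \(\abs{s_i}=w\) for all \(i\), \(\abs{s_i\cap s_j}\le12\) for \(i\ne j\), and
\[
   \frac1m\sum_{i=1}^m\chi(s_i)\ge-\frac2w=-g^{-a}
   \qquad\text{for every character }\chi.
\]
\end{lemma}

\begin{proof}
Choose the \(s_i\) independently and uniformly among the sets of size \(w\). For \(i\ne j\),
\[
   \PP(\abs{s_i\cap s_j}\ge13)\le\binom w{13}(w/N)^{13}\le w^{-13}.
\]
So the intersection condition fails with probability at most \(m^2w^{-13}=1/w\).

Let \(\widetilde s\) be the sum of \(w\) independent, uniformly chosen standard basis vectors of \(G\). As \(w\) is even, \(\E\chi(\widetilde s)\ge0\). A repetition among these vectors has probability at most \(w^2/(2N)=1/(2w)\). Given that there is none, \(\widetilde s\) is distributed as \(s_1\). Hence \(\E\chi(s_1)\ge-1/w\). By Hoeffding's inequality, the character condition fails with probability at most \(2^N\exp(-w^4/2)\). Both failure probabilities tend to zero.
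\end{proof}

Fix such sets, and define
\[
   \psi(x)=\frac{\abs x}{w},\qquad t_i(x)=\frac{\abs{x\cap s_i}}{w}.
\]
Then \(\psi(x+s_j)=\psi(x)+1-2t_j(x)\), and therefore
\begin{equation}\label{eq:cos}
   \cos(\pi\psi(x))+\cos(\pi\psi(x+s_j))
   =-2\sin\bigl(\pi(\psi(x)-t_j(x))\bigr)\sin(\pi t_j(x)).
\end{equation}
The next lemma controls the right-hand side by a function that hardly changes when \(s_j\) is added. Let \(\langle t\rangle\) be the distance from \(t\) to the nearest integer.

\begin{lemma}\label{lem:residual}
There is \(R:G\to\R\) with \(\norm R_A\le w^7\) and \(R(0)=g^{-2}\) such that, whenever \(\psi(x)\le2g\) and \(1\le j\le m\),
\begin{gather}
   \langle\psi(x)-t_j(x)\rangle+\langle t_j(x)\rangle\le R(x)\le8g,\label{eq:R-size}\\
   \abs{R(x+s_j)-R(x)}\le g^{-2}.\label{eq:R-step}
\end{gather}
\end{lemma}

\begin{proof}
Consider the polynomials
\[
   \phi(t)=\sum_{l=21}^{41}\binom{41}{l}t^l(1-t)^{41-l},
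   \qquad
   \rho(t)=(2t-1)\phi(t).
\]
For \(t\in[0,1]\), \(\phi(t)\) is a binomial tail probability. Thus \(\phi(t)+\phi(1-t)=1\) and \(0\le\phi(t)\le\min\{1,2t,2^{41}t^{21}\}\). Since \(t-\rho(t)=t(1-\phi(t))+(1-t)\phi(t)\), on \([0,1]\) we have
\begin{equation}\label{eq:rho}
   \langle t\rangle\le t-\rho(t)\le3t,
   \qquad
   \rho(1-t)-\rho(t)=1-2t,
   \qquad
   \abs{\rho(t)}\le2^{41}t^{21}.
\end{equation}
Define
\[
   R=g^{-2}+\psi-\sum_{i=1}^m\rho(t_i).
\]
Then \(R(0)=g^{-2}\). Each \(\{0,1\}\)-valued coordinate function has \(A\)-norm \(1\), so \(\norm{t_i}_A\le1\) and \(\norm\psi_A\le w^2\). Hence \(\norm R_A=O(w^6)\), which is at most \(w^7\) for large \(g\).

Fix \(j\) and \(x\) with \(\psi(x)\le2g\), and omit the argument \(x\). Put \(\tau=w^{-1/3}\le g^{-5}\). For any set \(I\) of indices, the intersection condition and Bonferroni's inequality give
\[
   \sum_{i\in I}t_i\le\psi+6\abs I^2\tau^3.
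\]
If \(\lceil3g/\tau\rceil\) indices had \(t_i\ge\tau\), we would get \(3g\le2g+96g^2\tau\), which is false. So \(J=\{j\}\cup\{i:t_i\ge\tau\}\) satisfies
\[
   \abs J\le4g/\tau,
   \qquad
   b:=\psi-\sum_{i\in J}t_i\ge-96g^2\tau\ge-96g^{-3}.
\]
The indices outside \(J\) contribute \(O(m\tau^{21})=O(1/w)\) to \(R\). Therefore
\[
   R=g^{-2}+b+\sum_{i\in J}\bigl(t_i-\rho(t_i)\bigr)+O(1/w).
\]
For large \(g\), \eqref{eq:rho} and \(b\ge\abs b-192g^{-3}\) yield
\[
   \abs b+\sum_{i\in J}\langle t_i\rangle\le R\le3\psi+1.
\]
This proves \eqref{eq:R-size}, because \(\psi-t_j=b+\sum_{i\in J\setminus\{j\}}t_i\) and \(\langle\cdot\rangle\) is subadditive.

Now replace \(x\) by \(x+s_j\). Then \(t_j\) becomes \(1-t_j\), so \(\psi\) and \(\rho(t_j)\) both increase by \(1-2t_j\). These changes cancel in \(R\). Every other \(t_i\) changes by at most \(12/w\le\tau\). As \(\rho\) is a fixed polynomial, the indices in \(J\setminus\{j\}\) change \(R\) by \(O(\abs J/w)=O(g^{-9})\). For \(i\notin J\), both values of \(t_i\) are at most \(2\tau\), so these indices change \(R\) by \(O(1/w)\). This proves \eqref{eq:R-step}.
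\end{proof}

\begin{lemma}\label{lem:radial}
There are \(F:G\to\R\) with \(\norm F_A\le e^{1400g}\) and a \((3/g)\)-Lipschitz function \(\beta:[0,\infty)\to[0,1]\) with \(\beta(0)=1\) such that
\[
   \abs{F-\beta(\psi)\cos(\pi\psi)}\le e^{-g}\ \text{ where }\psi\le2g,
   \qquad
   \abs F\le e^{-2g}\ \text{ where }\psi\ge g.
\]
\end{lemma}

\begin{proof}
Put \(v=1-e^{-\psi/(4g)}\). With \(\theta=e^{-1/(4gw)}\),
\[
   1-v(x)=\prod_{l=1}^N\left(\frac{1+\theta}2+\frac{1-\theta}2(-1)^{x_l}\right).
\]
Hence \(\norm{1-v}_A=1\) and \(\norm v_A\le2\). Also \(0\le v\le1/2\) where \(\psi\le2g\), and \(1/5\le v\le1\) where \(\psi\ge g\).

The function \(z\mapsto\cos(4\pi g\log(1-z))\) takes the value \(\cos(\pi\psi)\) at \(z=v\). It is analytic in the unit disc, where it is bounded by \(e^{2\pi^2g}\le e^{20g}\) because \(\abs{\operatorname{Im}\log(1-z)}<\pi/2\). So its Taylor coefficients at \(0\) are at most \(e^{20g}\) in absolute value. Its Taylor polynomial \(p_1\) of degree \(40g\) thus satisfies
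\[
   \abs{p_1(v)}\le(40g+1)e^{20g},
   \qquad
   \norm{p_1(v)}_A\le e^{20g}2^{40g+1},
\]
and \(\abs{p_1(v)-\cos(\pi\psi)}\le e^{20g}2^{-40g}\le e^{-g}\) where \(\psi\le2g\).

Next let \(n=1200g\) and consider the Bernstein polynomial
\[
   p_2(z)=\sum_{l=0}^n\left(1-\frac{10l}n\right)_+\binom nl z^l(1-z)^{n-l}.
\]
We have \(p_2(0)=1\) and \(\norm{p_2(v)}_A\le3^n\). On \([0,1]\) we have \(0\le p_2\le1\) and \(\abs{p_2'}\le10\). On \([1/5,1]\), Hoeffding's inequality gives \(p_2\le e^{-n/50}=e^{-24g}\). The functions
\[
   F=p_1(v)p_2(v),\qquad\beta(t)=p_2\bigl(1-e^{-t/(4g)}\bigr)
\]
have the stated properties.
\end{proof}

\begin{lemma}\label{lem:function}
There is a linear combination \(h\) of at most \(e^{3000g}\) characters such that \(h(0)\ge1/2\) and
\[
   \abs{h(x)+h(x+s_j)}=O(1/g)
   \qquad\text{for all }x\in G,\ 1\le j\le m.
\]
\end{lemma}

\begin{proof}
We first damp \(F\) at the points where \(R\) is not small. Let \(k=\lceil g^{3/4}\rceil\), and let \(U_{k-1}\) be the Chebyshev polynomial with \(U_{k-1}(\cos\theta)=\sin(k\theta)/\sin\theta\). Since \(U_{k-1}^4\) is even,
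\[
   p(z)=k^{-4}\,U_{k-1}\bigl(\sqrt{1-z/(8g)}\bigr)^4
\]
is a polynomial of degree at most \(2k\). It satisfies \(p(0)=1\) and \(p(8g\sin^2\theta)=(\sin(k\theta)/(k\sin\theta))^4\). Hence, for \(0\le z\le8g\),
\begin{equation}\label{eq:p}
   0\le p(z)\le1,
   \qquad
   z^2p(z)\le\frac{64g^2}{k^4}\le\frac{64}g,
   \qquad
   \abs{p'(z)}\le\frac{k^2}g\le4\sqrt g,
\end{equation}
the last estimate by Markov's polynomial inequality. The recurrence \(U_{l+1}(y)=2yU_l(y)-U_{l-1}(y)\) shows that the absolute values of the coefficients of \(U_{k-1}\) sum to at most \(3^k\). As \(k\log w=o(g)\) for fixed \(a\),
\[
   \norm{p(R)}_A\le81^k(1+w^7)^{2k}\le e^g.
\]

Set \(h_0=F\,p(R)\). Then \(\norm{h_0}_A\le e^{1401g}\). By Lemmas \ref{lem:residual} and \ref{lem:radial},
\[
   \abs{h_0-\beta(\psi)\cos(\pi\psi)p(R)}\le e^{-g}\ \text{ where }\psi\le2g,
   \qquad
   \abs{h_0}\le e^{-g}\ \text{ where }\psi\ge g.
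\]
In particular \(h_0(0)\ge p(g^{-2})-e^{-g}\ge3/4\).

Let \(x'=x+s_j\), so that \(\abs{\psi(x')-\psi(x)}\le1\). If one of these two values of \(\psi\) exceeds \(2g\), then both are at least \(g\), and \(\abs{h_0(x)+h_0(x')}\le2e^{-g}\). Otherwise both are at most \(2g\). In that case \eqref{eq:R-step} and the Lipschitz bounds for \(\beta\) and \(p\) give
\[
   h_0(x)+h_0(x')
   =\beta(\psi(x))\,p(R(x))\{\cos(\pi\psi(x))+\cos(\pi\psi(x'))\}+O(1/g).
\]
By \eqref{eq:cos} and \eqref{eq:R-size}, the expression in braces is at most \(2\pi^2R(x)^2\) in absolute value. Using \eqref{eq:p}, we obtain \(\abs{h_0(x)+h_0(x')}=O(1/g)\) in both cases.

Finally, let \(\sigma=\norm{h_0}_A\) and \(n=\lfloor e^{3000g}\rfloor\). Draw characters \(\chi_1,\ldots,\chi_n\) independently, choosing \(\chi\) with probability \(\lvert\widehat{h_0}(\chi)\rvert/\sigma\), and put
\[
   h=\frac\sigma n\sum_{l=1}^n\sgn\bigl(\widehat{h_0}(\chi_l)\bigr)\chi_l.
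\]
Then \(\E h(x)=h_0(x)\) for each \(x\). By Hoeffding's inequality,
\[
   \PP(\norm{h-h_0}_\infty>1/g)\le2^{N+1}\exp\left(-\frac n{2g^2\sigma^2}\right)<1
\]
for large \(g\), because \(\sigma^2\le e^{2802g}\) and \(N\) is polynomial in \(g\). Any outcome with \(\norm{h-h_0}_\infty\le1/g\) proves the lemma.
\end{proof}

\section{Main results}

\begin{theorem}\label{thm:main}
Let \(d\ge1\). For every norm on \(\R^d\) and every pair \((X,Y)\) satisfying the model,
\begin{equation}\label{eq:tail}
   \PP\bigl(\norm{X-Y}>33(1+\log d)\,t\bigr)\le19\,\PP(\norm{X+Y}>t),
   \qquad t>0.
\end{equation}
For every \(r>0\),
\begin{equation}\label{eq:order}
   c_r(1+\log d)^r\le K_r(d)\le19\cdot33^r(1+\log d)^r.
\end{equation}
These bounds also hold if the model is restricted to discrete distributions or to joint densities.
\end{theorem}

\begin{proof}
We begin with the tail inequality. Put \(L=1+\log d\) and \(M=\min\{\norm X,\norm Y\}\). On \(\{M>0\}\), let \(U=X/\norm X\) and \(V=Y/\norm Y\). The triangle inequality gives
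\begin{equation}\label{eq:triangle}
   \norm{X-Y}\le\norm{X+Y}+2M,
   \qquad
   \norm{U+V}\le\frac{2\norm{X+Y}}M\ \text{ on }\{M>0\}.
\end{equation}
If the event \(\{M>16Lt\}\) has positive probability, then \((U,V)\) satisfies the model conditionally on it. On this event, \(\norm{U+V}>1/(8L)\) implies \(\norm{X+Y}>t\). So Lemma \ref{lem:sphere} yields
\[
   \PP(M>16Lt)\le18\,\PP(\norm{X+Y}>t).
\]
If \(M\le16Lt\) and \(\norm{X+Y}\le t\), then \(\norm{X-Y}\le33Lt\). This proves \eqref{eq:tail}. Integration against \(rt^{r-1}\dd t\) gives the upper bound in \eqref{eq:order}.

We turn to the lower bound. Since \(K_r(d)\ge1\), we may assume that \(d\) is large in terms of \(r\). Take
\[
   a=\max\{15,\lceil r\rceil\},\qquad g=\lfloor(\log d)/3000\rfloor.
\]
Let \(h\) be given by Lemma \ref{lem:function}, and let \(E\subseteq\ell_\infty(G)\) be the span of the characters that occur in \(h\). Translation multiplies a character by a sign. Hence \(E\) contains all translates of \(h\), and \(\dim E\le d\).

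By Lemmas \ref{lem:design} and \ref{lem:function}, the hypotheses of Lemma \ref{lem:transfer} hold with \(\eta=C/g\) for an absolute constant \(C\ge1\); here we use \(g^{-a}\le\eta^r\). Therefore
\[
   K_r(E)\ge\frac{(g/C)^r}{1+2^r}\ge c_r(1+\log d)^r.
\]
The space \(E\) is isometric to a subspace of a \(d\)-dimensional normed space, so \(K_r(d)\ge K_r(E)\). The last assertion of the theorem follows from Remark \ref{rem:models}.
\end{proof}

\begin{theorem}\label{thm:lq}
Let \(r>0\), \(d\ge1\) and \(1\le q\le\infty\), and put \(Q=\min\{q,1+\log d\}\). Then
\[
   c_r\left(\frac Q{\log(1+Q)}\right)^r\le K_r(\ell_q^d)\le C_r\left(\frac Q{\log(1+Q)}\right)^r.
\]
\end{theorem}

\begin{proof}
Write \(\Lambda=Q/\log(1+Q)\), and note that \(\Lambda\ge\sqrt{1+Q}\).

We first prove the upper bound. The \(\ell_q\) and \(\ell_Q\) norms on \(\R^d\) differ by a factor of at most \(e\), so we may assume that \(q=Q\). For unit vectors \(x,y\), define
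\[
   \kappa(x,y)=\sum_{i=1}^d\sgn(x_iy_i)\abs{x_iy_i}^{q/2}.
\]
For each \(i\) we have \(\abs{x_i}\le\sqrt{(x_iy_i)_+}+\abs{x_i-y_i}\). If \(x_iy_i<0\), then also \(\sqrt{\abs{x_iy_i}}\le\abs{x_i-y_i}/2\). With Minkowski's inequality, these bounds give
\begin{equation}\label{eq:kappa}
   \kappa(x,y)\ge(1-\norm{x-y})_+^q-(\norm{x-y}/2)^q.
\end{equation}

Let \((U,V)\) be a pair of unit vectors satisfying the model, and put \(Z=\norm{U+V}\le2\). Let \(j\) be the least odd integer with \(j\ge r\), and let \(\eta=r/(4j\Lambda)\le1/4\). If \(Z\le\eta\), then \eqref{eq:kappa} gives
\[
   \kappa(U,-V)^j\ge2^{-j}(1-\eta)^{qj}\ge2^{-j}e^{-2\eta qj}=2^{-j}(1+q)^{-r/2}\ge2^{-j}\Lambda^{-r}.
\]
In all cases it gives \(\kappa(U,-V)^j\ge-(Z/2)^{qj}\ge-Z^r\). The kernel \(\kappa^j\) is a finite sum of products \(\delta(x)\delta(y)\). Hence, by \eqref{eq:positive},
\[
   0\ge-\E\,\kappa(U,V)^j=\E\,\kappa(U,-V)^j\ge2^{-j}\Lambda^{-r}\PP(Z\le\eta)-\E Z^r.
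\]
Since also \(\PP(Z>\eta)\le\eta^{-r}\E Z^r\), we conclude that \(1\le C_r\Lambda^r\,\E Z^r\).

For a general pair \((X,Y)\), apply this to the normalized vectors, conditionally on \(\{M>s\}\), where \(M=\min\{\norm X,\norm Y\}\) and \(s>0\). By \eqref{eq:triangle},
\[
   \PP(M>s)\le C_r\Lambda^r\,\E\bigl[\one_{\{M>s\}}M^{-r}\norm{X+Y}^r\bigr].
\]
Integration against \(rs^{r-1}\dd s\) gives \(\E M^r\le C_r\Lambda^r\,\E\norm{X+Y}^r\). The upper bound follows from the first inequality in \eqref{eq:triangle}.

For the lower bound we may assume that \(Q\) is large in terms of \(r\). For a large integer \(g\), now take
\[
   m=\lceil g^{2r+2}\rceil,\qquad N=\lceil(2g+2)\log_2m\rceil\le C_rg\log g,
\]
and choose \(s_1,\ldots,s_m\) independently and uniformly in \(G=\F_2^N\). The probability that some non-empty subfamily of at most \(2g+1\) of them sums to zero is at most \(m^{2g+1}2^{-N}\le1/m\). By Hoeffding's inequality, the probability that \(m^{-1}\sum_i\chi(s_i)<-g^{-r}\) for some \(\chi\) is at most \(2^Ne^{-g^2/2}\). For large \(g\) we can avoid both events. The Cayley graph of the \(s_i\) then has no closed walk of odd length at most \(2g+1\).

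Let \(D(x)\in[0,\infty]\) be the distance from \(0\) to \(x\) in this graph. Set
\[
   h(x)=\begin{cases}(-1)^{D(x)}(1-D(x)/g),&D(x)<g,\\0,&\text{otherwise}.\end{cases}
\]
If \(x,x'\) are adjacent and \(D(x)<g\), then \(\abs{D(x)-D(x')}=1\), because equal distances would produce a closed walk of length \(2D(x)+1\). Thus \(\norm h_\infty=1\) and \(\abs{h(x)+h(x+s_i)}\le1/g\) for all \(x\) and \(i\). Lemma \ref{lem:transfer} gives \(K_r(\ell_\infty^n)\ge c_rg^r\), where \(n=2^N\).

Take \(g=\lfloor c_r\Lambda\rfloor\), with \(c_r\) so small that \(n\le e^{Q-1}\). Then \(n\le d\) and \(n^{1/q}\le e\). Consequently,
\[
   K_r(\ell_q^d)\ge K_r(\ell_q^n)\ge e^{-r}K_r(\ell_\infty^n)\ge c_r\Lambda^r.\qedhere
\]
\end{proof}

In Pang's range of exponents, the scalar inequality and Theorem \ref{thm:main} combine into one statement.

\begin{corollary}\label{cor:small-r}
Let \(0<r\le2\). For every \(d\ge1\), every norm on \(\R^d\), and every pair satisfying the model with \(\E\norm X^r<\infty\),
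\[
   \E\norm{X-Y}^r\le(1+C_r\log d)^r\,\E\norm{X+Y}^r.
\]
The term \(C_r\log d\) cannot be replaced by any function that is \(o(\log d)\).
\end{corollary}

\begin{proof}
The case \(d=1\) is the theorem of \citet{Pang2026}, in the form given in Remark \ref{rem:models}. For \(d\ge2\) we have \(1+\log d\le3\log d\), and both assertions follow from \eqref{eq:order}.
\end{proof}

\begin{remark}
There is no growth with the dimension when \(X\) and \(Y\) are conditionally i.i.d. In that case, take a third conditionally independent copy \(Z\). The identity \(X-Y=(X+Z)-(Y+Z)\) gives \eqref{eq:K} with \(K=\max\{2,2^r\}\) for every norm. This covers the vector versions of the Cauchy-kernel distributions of Zhuang and Hu discussed by \citet{Pang2026}. They are mixtures of i.i.d.\ distributions because, for positive functions \(u\) and \(c\),
\[
   \frac{u(x)u(y)}{c(x)+c(y)}=\int_0^\infty u(x)e^{-sc(x)}\,u(y)e^{-sc(y)}\dd s.
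\]
In large dimensions, the pairs constructed for the lower bound in Theorem \ref{thm:main} therefore have a non-negative quadratic form without being such mixtures.
\end{remark}

\end{document}
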